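# Complementation of Emerson-Lei Automata with Two and Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Havlena, Lengál, and Šmahlíková complement transition-based Emerson-Lei automata with a blow-up that is singly exponential in the number of states and doubly exponential in the number $k$ of colours. We show that, in terms of the size of an automaton with an explicitly listed alphabet, the second exponential appears at exactly three states. We construct non-universal three-state automata of size polynomial in $k$ such that every Emerson-Lei automaton for a non-empty part of the complement has $2^{\Omega(2^k/\sqrt k)}$ states. Their shortest rejected lasso words have length $2^{\Theta(2^k/\sqrt k)}$, which is the worst case for every fixed number of states from three on. In contrast, every two-state automaton over $s$ letters has a deterministic Emerson-Lei complement of size $2^{O(s^{11})}$, although its generalized Büchi complements can be doubly exponential. We also prove that universality is coNEXPTIME-complete for two states and EXPSPACE-complete for three.

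## 1 Introduction

Testing universality or language inclusion of $\omega$-automata usually means building a complement and searching it for an accepted word. For Büchi automata, the cost of the first step is known up to a polynomial factor [15, 18]. Less is known about transition-based Emerson-Lei automata (TELAs), whose acceptance condition is any Boolean combination of requirements that a colour be seen finitely or infinitely often [6]. A TELA with very few states can still have a complicated language, because much of the description can be moved into its colours.

Safra and Vardi [14] proved that complementation of Emerson-Lei automata is doubly exponential and that their universality problem is EXPSPACE-complete. These results put no bound on the number of states. Havlena, Lengál, and Šmahlíková [10] separated the parameters: a TELA with $n$ states and $k$ colours has a complement that is a generalized Büchi automaton (GBA) with
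$$O\big(n^{2^k}(0.76nk)^{n2^k}\big)$$
states. Recent work still lists this as the best general bound [1].

For constant $n$, the bound is $2^{O(2^k\log k)}$, because the construction expands the acceptance condition into up to $2^k$ generalized Rabin pairs and keeps a ranking for each. One may hope that a richer acceptance condition in the output avoids this cost for small automata, or that a small part of the complement suffices to find a counterexample. We show that both hopes are justified for two states over a small alphabet, and that both fail for three states.

We obtain the following results. Throughout, the alphabet is listed explicitly and counts towards the size of an automaton.

1. For all large $k$, we give a non-universal three-state TELA with $k$ colours and size $k^{O(1)}$ such that every TELA accepting a non-empty subset of its complement has $2^{\Omega(2^k/\sqrt k)}$ states (Theorem 4). For fixed $n\ge3$, the exponent in [10] can therefore be lowered by a factor of at most $O(\sqrt k\log k)$, even if the output has to retain only one word of the complement.

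2. For every fixed $n\ge 3$, the worst-case length of a shortest counterexample to universality is $2^{\Theta(2^k/\sqrt k)}$ (Corollary 6).

3. Every two-state TELA over $s$ letters has a deterministic TELA complement of size $2^{O(s^{11})}$, whatever its acceptance condition (Theorem 10). This is exponentially better than the bound of [10] when $s$ is polynomial in $k$.

4. This saving is impossible with GBAs as the output. Some two-state TELAs with $k$ colours and $k$ letters need GBA complements with $2^{\Omega(2^k/\sqrt k)}$ states (Theorem 12).

5. Universality of TELAs, which is coNP-complete for one state, is coNEXPTIME-complete for two states and EXPSPACE-complete for three (Theorems 13 and 15).

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $W(m)=\binom{m}{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$.

### 2.1 Emerson-Lei Acceptance Conditions

An *Emerson-Lei condition* over a finite set $\Gamma$ of colours is built from atoms $\mathsf{Inf}(c)$ and $\mathsf{Fin}(c)$, with $c\in\Gamma$, using $\land$ and $\lor$. A set $X\subseteq\Gamma$ satisfies $\mathsf{Inf}(c)$ if $c\in X$, and $\mathsf{Fin}(c)$ otherwise.

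A *generalized Büchi* condition is a conjunction of $\mathsf{Inf}$ atoms. Adding one $\mathsf{Fin}$ atom to it gives a *generalized Rabin pair*, which is a *Rabin pair* if it has a single $\mathsf{Inf}$ atom. A *(generalized) Rabin condition* is a disjunction of such pairs.

Our examples use the elements of $[m]$ as distinguished colours, called *labels*. The condition $\mathsf{AtMost}_\ell$ holds for $X$ iff $|X\cap[m]|\le\ell$. A formula for it can be constructed in time polynomial in $m$: counting has uniform circuits of logarithmic depth [16], and negations can be pushed to the atoms.

### 2.2 Emerson-Lei Automata

We use the model of [10]. A TELA over $\Sigma$ is a tuple $\mathcal A=(Q,\delta,I,\Gamma,\mathsf p,\mathsf{Acc})$ with states $Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I$, a colouring $\mathsf p\colon\delta\to2^\Gamma$, and a condition $\mathsf{Acc}$ over $\Gamma$. We write $n=|Q|$, $s=|\Sigma|$, and $k=|\Gamma|$. The *size* of $\mathcal A$ is $n+s+k$ plus the length of $\mathsf{Acc}$.

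A *run* is an infinite path from $I$. It is accepting if the set of colours it sees infinitely often satisfies $\mathsf{Acc}$. The language $\mathcal L(\mathcal A)$ consists of the words with an accepting run, and $\mathcal A$ is *universal* if $\mathcal L(\mathcal A)=\Sigma^\omega$. Otherwise, as the complement is $\omega$-regular, $\mathcal A$ rejects some lasso word $uv^\omega$. We call such a word a *counterexample* of length $|uv|$.

For a set $F$ of transitions, $\mathsf{Inf}(F)$ and $\mathsf{Fin}(F)$ refer to a fresh colour placed exactly on $F$.

### 2.3 Tails

For $D\subseteq Q\times\Sigma\times Q$, a *$D$-path* is a path that uses only transitions of $D$. A *$D$-tail* on a word $w$ is an infinite $D$-path that starts in any state and reads some suffix of $w$. Tails play the role of the paths in the relaxed run DAGs of [10].

A TELA is *saturated* if $I=Q$ and $\delta=Q\times\Sigma\times Q$. In a saturated TELA, every tail is a suffix of a run. Hence some run satisfies $\mathsf{Fin}(\delta\setminus D)\land\varphi$ iff some $D$-tail satisfies $\varphi$. A disjunction of such conditions lets us overlay several automata on the same states.

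## 3 Complementation of Three-State TELAs

In this section, we build a three-state TELA that rejects only encodings of computations with $W(m)$ memory cells, while using $m+O(1)$ colours. We then derive the lower bounds and a matching upper bound on counterexamples.

### 3.1 Encoding of Computations

Fix $m\ge2$, and let $h=\lfloor m/2\rfloor$ and $N=W(m)$. A *transducer* $\mathcal T$ is a nondeterministic finite-word automaton over $\Lambda\times\Lambda$, where the alphabet $\Lambda$ contains a symbol $0$. For $x,y\in\Lambda^*$ of equal length, we write $x\vdash y$ if $\mathcal T$ accepts $(x_1,y_1)(x_2,y_2)\cdots$. An infinite sequence $x^0\vdash x^1\vdash\cdots$ of words in $\Lambda^N$ is *recurrent* if it contains $0^N$ infinitely often.

We encode such sequences by bits, cells, and rows. Each of them has a *phase* in $\{0,1\}$.

- A **bit** is a two-symbol word $\mathsf{bit}(j,e,b,b')\,\mathsf{endbit}$. It has index $j\in[m]$, phase $e$, *old value* $b\in\{0,1\}$, and *new value* $b'\in\{0,1\}$.

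- A **cell** of phase $e$ is a word $o\,\beta_1\cdots\beta_m\,\mathsf{endcell}(e)$, where $\beta_j$ is a bit of index $j$ and phase $e$.
  - The old values of the bits, least significant first, form the *address* of the cell. Their new values must form the address plus one, modulo $2^m$.
  - If the address has exactly $h$ ones, the cell is *active* and $o$ is a symbol $\mathsf{cell}(f,\lambda,\lambda')$. This symbol has its own phase $f$ and gives the cell an old value $\lambda\in\Lambda$ and a new value $\lambda'\in\Lambda$. In all other cells, $o$ is empty.

- A **row** of phase $f$ is a non-empty sequence of cells with phases $0,1,\dots,0,1$, followed by $\mathsf{endrow}(f)$.
  - Its last cell, and no other, has address $2^m-1$.
  - All its $\mathsf{cell}$ symbols have phase $f$.
  - The old and new values of its active cells form its *old word* $x$ and its *new word* $y$. They must satisfy $x\vdash y$.
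  - Its $\mathsf{endrow}$ symbol carries a *star* iff $x\in0^*$.

An infinite concatenation of rows with alternating phases is *well-formed*. This does not yet require the new values in one cell or row to match the old values in the next.

If $\mathcal T$ has $r$ states, rows are recognized by a finite automaton with $O(m^2r)$ states. It stores the current index, the number of ones read in the current address, a state of $\mathcal T$, and a constant number of flags, such as the carry and the phases. Joining the automata for the two row phases in a cycle gives an edge-labelled graph $G$ with $O(m^2r)$ nodes and two properties:

- every well-formed word is spelled by a path of $G$, and
- every path of $G$ with infinitely many $\mathsf{endrow}$ symbols spells a word with a well-formed suffix.

We assume that $G$ has at most $N$ nodes, which holds for all large $m$ when $r$ is polynomial in $m$. Fix an injection $\kappa$ from the nodes of $G$ to the $h$-element subsets of $[m]$.

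### 3.2 The Three-State Construction

The TELA $\mathcal A_{\mathcal T,m}$ is saturated and has states $\{0,1,2\}$. Its letters are the edges of $G$, and each letter inherits the attributes of its symbol. The transitions carry the following labels and no others.

| Letter | Transition | Labels |
|---|---|---|
| any edge from $g$ to $g'$ | $0\to2$ | $\kappa(g')$ |
| any edge from $g$ to $g'$ | $2\to0$ | $[m]\setminus\kappa(g)$ |
| $\mathsf{bit}(j,e,b,b')$ | $0\to1$ and $2\to1$ | $\{j\}$ |
| $\mathsf{bit}(j,e,1,b')$ | $1\to1$ | $\{j\}$ |

A *check* $(D,F,\ell)$ is the condition
$$\mathsf{Fin}(\delta\setminus D)\land\mathsf{Inf}(F)\land\mathsf{AtMost}_\ell .$$
It *fires* on a word if some run satisfies it. Equivalently, some $D$-tail takes $F$ infinitely often and sees at most $\ell$ labels infinitely often. All checks share the labels, so each costs only two further colours.

In the *path check*, $D$ consists of all transitions $0\to0$, $0\to2$, and $2\to0$. The set $F$ consists of all transitions $2\to0$, and $\ell=m-1$.

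**Lemma 1.** *The path check fires on $w$ iff no suffix of $w$ is a path of $G$.*

*Proof.* A $D$-tail sees labels only on detours $0\to2\to0$. Suppose a detour reads an edge ending in $g$ and then an edge starting in $g'$. It sees $\kappa(g)\cup([m]\setminus\kappa(g'))$. This set equals $[m]$ iff $\kappa(g')\subseteq\kappa(g)$, that is, iff $g=g'$.

If a suffix of $w$ is a path, every late detour sees all $m$ labels, so the check does not fire. Otherwise, some fixed pair of mismatching letters occurs infinitely often. Making detours on infinitely many disjoint occurrences of this pair, and nowhere else, fires the check. ∎

The remaining checks compare new values with old ones. We use one construction on two *levels*.

| | Low level | High level |
|---|---|---|
| items | bits | active cells |
| opening symbols | $\mathsf{bit}$ | $\mathsf{cell}$ |
| closing symbols | $\mathsf{endbit}$ | $\mathsf{endcell}$ |
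| terminators | $\mathsf{endcell}$ | $\mathsf{endrow}$ |
| values | $\{0,1\}$ | $\Lambda$ |
| key of an item | $\{j\}$ for index $j$ | indices of the ones in the address |
| size $\ell$ of a key | $1$ | $h$ |

Fix a level. Cutting a well-formed word after each terminator splits it into *rounds*. The phase of a round is that of its terminator, and these phases alternate. Every item lies inside a round, contains no terminator, and has an opening symbol with the phase of that round.

A *conflict* is a pair of items with the same key in two consecutive rounds such that the new value of the earlier item differs from the old value of the later one.

For every phase $e$ and every value $\lambda$, the level has a check $(D,F,\ell)$, where $D$ contains

- $0\to0$ on all letters,
- $0\to1$ on opening letters with phase $e$ and new value $\lambda$,
- $2\to1$ on opening letters with phase $1-e$ and old value different from $\lambda$,
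- $1\to0$ and $1\to2$ on closing letters, and $1\to1$ on all other letters,
- $2\to2$ on all letters except terminators of phase $1-e$.

The set $F$ consists of the transitions $2\to1$ of $D$. Intuitively, a tail waits in state $0$, reads an item in state $1$, and waits in state $2$ for an item that contradicts it. The bound on the labels forces the two keys to agree.

**Lemma 2.** *Let $w$ have a well-formed suffix. Some check of a given level fires on $w$ iff this suffix has infinitely many conflicts on that level.*

*Proof.* Consider a $D$-tail after the first closing letter that it reads in the suffix. It enters state $1$ only on the opening letter of an item and leaves it exactly on the closing letter of that item. We then say that it *traverses* the item.

The labels seen during a traversal form exactly the key. On the low level, they come from the transition entering state $1$. On the high level, they come from the loops $1\to1$. Outside traversals, the tail uses only loops on $0$ and $2$, which have no labels.

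($\Rightarrow$) Let a tail fire the check for $e$ and $\lambda$. From some point on, it sees at most $\ell$ labels altogether. Terminators lie outside items, so the tail reads every late terminator of phase $1-e$ by $0\to0$. Between two consecutive such terminators, it reads a round of phase $e$ and then a round of phase $1-e$.

In infinitely many of these pairs of rounds, the tail takes $F$. It then traverses an item of the second round whose old value is not $\lambda$. To leave state $0$ beforehand, it must have traversed an item of the first round with new value $\lambda$. Both keys have $\ell$ elements and their union has at most $\ell$, so they are equal. The two items form a conflict.

($\Leftarrow$) Infinitely many conflicts agree on the key, on the phase $e$ of the earlier round, and on the new value $\lambda$ of the earlier item. They lie in infinitely many disjoint pairs of rounds. Choose one conflict in each such pair. Let a tail traverse the earlier item, wait in state $2$, traverse the later item, and then wait in state $0$ for the next chosen conflict. This tail takes $F$ infinitely often and sees only the $\ell$ labels of the common key. ∎

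The acceptance condition of $\mathcal A_{\mathcal T,m}$ is the disjunction of the path check, the $4$ low-level checks, the $2|\Lambda|$ high-level checks, and $\mathsf{Fin}(S)$. Here $S$ is the set of transitions on starred letters.

**Theorem 3.** *Suppose that $G$ has at most $N$ nodes. Then $\mathcal A_{\mathcal T,m}$ has three states and $m+4|\Lambda|+11$ colours, and it can be constructed in time polynomial in $m$ and the size of $\mathcal T$. It is non-universal iff a recurrent sequence exists. Moreover, every rejected word ends in a sequence of rows whose old words form a recurrent sequence.*

*Proof.* There are $m$ labels, two colours for each of the $5+2|\Lambda|$ checks, and one colour for $S$. The time bound follows from the construction.

Let $w$ be rejected. Then $w$ has infinitely many stars and, by Lemma 1, eventually follows a path of $G$. It therefore has a well-formed suffix. By Lemma 2, we can choose this suffix to have no conflicts.

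Since there are no low-level conflicts, each address is the preceding one plus one, modulo $2^m$. Every row after the first thus lists the addresses $0,\dots,2^m-1$ in order and has exactly $N$ active cells. Since there are no high-level conflicts, the new word of each such row is the old word of the next. The stars show that the old words form a recurrent sequence.

Conversely, a recurrent sequence can be written as a well-formed word with infinitely many stars and no conflicts. By Lemmas 1 and 2, any path of $G$ spelling this word is rejected. ∎

### 3.3 Size of Complements and Counterexamples

**Theorem 4.** *For every sufficiently large $k$, there is a non-universal three-state TELA $\mathcal A_k$ with $k$ colours and size $k^{O(1)}$ such that*

1. *every counterexample $uv^\omega$ has $|v|\ge2^{W(k-19)}$, and*
2. *every TELA $\mathcal B$ with $\emptyset\ne\mathcal L(\mathcal B)\subseteq\Sigma^\omega\setminus\mathcal L(\mathcal A_k)$ has at least $2^{W(k-19)}$ states.*

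*Proof.* Let $\Lambda=\{0,1\}$ and $m=k-19$. Let $\mathcal T$ be the two-state transducer that increments a binary number and discards the final carry, and put $\mathcal A_k=\mathcal A_{\mathcal T,m}$. The recurrent sequences are those that count modulo $2^N$. By Theorem 3, $\mathcal A_k$ is non-universal. Every rejected word has infinitely many stars, and consecutive stars are eventually $2^N$ rows apart. This proves (1).

For (2), take an accepting run of $\mathcal B$, and let $D$ be the set of transitions it takes infinitely often. This set is strongly connected and contains a transition $t$ on a starred letter. Let $C$ be a simple cycle in $D$ beginning with $t$. Let $C'$ be a closed $D$-path from the source of $t$ that covers all of $D$.

A run that reaches the source of $t$ and continues with $(CCC')^\omega$ is accepting in $\mathcal B$. Its word is therefore rejected by $\mathcal A_k$, and it has infinitely many pairs of stars at distance $|C|$. Hence $|C|\ge2^N$. As $C$ is simple, $\mathcal B$ has at least $2^N$ states. ∎

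Part (2) applies to every way of pruning a complement that preserves non-emptiness. We next show that part (1) is optimal up to a constant factor in the exponent. We use Hansel's theorem [9]: a $k$-element set has at most $3^{W(k)}$ upward-closed families of subsets.

**Theorem 5.** *Every non-universal TELA with $n$ states and $k$ colours has a counterexample $uv^\omega$ with $|u|<2^n$ and $|v|\le3^{2n^2W(k)}$.*

*Proof.* For a finite word $z$ and $X\subseteq\Gamma$, let $R_X(z)$ contain the pairs $(p,q)$ joined by a path over $z$ that uses only colours from $X$. Put $R(z)=(R_X(z))_{X\subseteq\Gamma}$. Then $R(yz)$ is determined by $R(y)$ and $R(z)$. For each pair $(p,q)$, the family $\{X\mid(p,q)\in R_X(z)\}$ is upward closed. Thus $R$ takes at most $M=3^{n^2W(k)}$ values.

Choose a counterexample $uv^\omega$ with $v$ shortest. Only the set of states reached by $u$ matters, so we may assume $|u|<2^n$.

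Suppose $|v|>M^2$. By the pigeonhole principle, $v=v_1v_2v_3$ with $v_1,v_2$ non-empty, $R(v_1)=R(v_1v_2)$, and $R(v_3)=R(v_2v_3)$. Put $v'=v_1v_3$. Then $R(v')=R(v)$. Moreover, for every factorization $v'=y'az'$ with $a\in\Sigma$, reinserting $v_2$ gives a factorization $v=yaz$ with
$$R(y)=R(y')\quad\text{and}\quad R(z)=R(z').\tag{1}$$

By minimality, $uv'^\omega$ has an accepting run. Let $X$ be the set of colours it sees infinitely often. Split the run after $u$ into blocks reading $v'$. All late blocks use only colours from $X$. Select one transition in each late block so that every colour of $X$ lies on infinitely many selected transitions.

By (1), each late block can be replaced by a path over $v$ that has the same endpoints, uses only colours from $X$, and takes the selected transition. The finitely many early blocks can be replaced as well, since $R_\Gamma(v')=R_\Gamma(v)$. The resulting run on $uv^\omega$ sees exactly $X$ infinitely often, so it is accepting. This is a contradiction. ∎

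**Corollary 6.** *Fix $n\ge3$. Among non-universal TELAs with $n$ states and $k$ colours, the maximum length of a shortest counterexample is $2^{\Theta(2^k/\sqrt k)}$.*

*Proof.* Combine Theorems 4 and 5, adding unreachable states if $n>3$. ∎

## 4 Complementation of Two-State TELAs

In this section, we show that the third state in Theorem 4 is necessary. We identify the state set $Q=\{0,1\}$ with the field $\mathbb F_2$.

### 4.1 Cuts and Profiles

For $D\subseteq Q\times\Sigma\times Q$ and $a\in\Sigma$, let $D_a=\{(p,q)\mid(p,a,q)\in D\}$. We call $a$ a *cut* for $D$ if $D_a=A_a\times B_a$ for some $A_a,B_a\subseteq Q$. If $D_a$ is empty, we take $A_a=B_a=\emptyset$. Intuitively, the ways of continuing a path after a cut do not depend on how it arrived there.

A relation on two points that contains no permutation lies in a single row or column, and so is a product. A relation that contains both permutations is $Q\times Q$. Hence, if $a$ is not a cut, there is a unique $x_a\in\mathbb F_2$ such that $D_a$ contains the permutation $p\mapsto p+x_a$. We put $x_a=0$ for cuts.

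Over a word $a_1a_2\cdots$, the *thread* $\tau\in\mathbb F_2$ is the sequence of states $\tau+x_{a_1}+\dots+x_{a_i}$, for $i\ge0$. At every position, each state lies on exactly one of the two threads. On a factor without cuts, both threads are $D$-paths.

For a finite word $z$, let $U_D(p,z,q)$ be the set of transitions that occur on $D$-paths from $p$ to $q$ over $z$. The *profile* of $z$ consists of

- the set of letters occurring in $z$, and
- the table of the sets $U_D(p,z,q)$, for all $p,q\in Q$ and all $D$ that have no cut in $z$.

For each such $D$, the profile also tells which states are joined by a $D$-path over $z$. If $z$ is non-empty, these are the pairs with $U_D(p,z,q)\ne\emptyset$, and otherwise they are the pairs with $p=q$. It follows that the profile of $za$ can be computed from $a$ and the profile of $z$.

A profile has exponentially many entries, so direct counting gives only a doubly exponential bound on the number of profiles. We improve on it with a standard argument about polynomials of low degree (cf. [11]).

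**Lemma 7.** *At most $2^{O(\nu^8)}$ subsets of $\mathbb F_2^\nu$ are unions of solution sets of systems of at most seven affine equations.*

*Proof.* The indicator function of such a solution set is a product of at most seven affine functions. All these indicators lie in a vector space over $\mathbb F_2$ of dimension at most $(\nu+1)^7$.

Given a family of systems, choose a subfamily whose indicators form a basis of the span of all indicators in the family. If a point solves no chosen system, then every indicator in the family vanishes at that point. The subfamily therefore has the same union. It has at most $(\nu+1)^7$ members, each described by $7(\nu+1)$ bits. ∎

**Lemma 8.** *There are at most $2^{O(s^9)}$ profiles over an alphabet with $s$ letters.*

*Proof.* Associate with $D$ the vector $\xi(D)\in\mathbb F_2^{5s}$ that consists of the characteristic vector of $D$ and the values $x_a$. Fix a word $z=a_1\cdots a_r$, states $p,q$, and a transition $t$.

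Suppose that $D$ has no cut in $z$ and that $t\in U_D(p,z,q)$. Take a witnessing path, fix an occurrence of $t$ on it, and consider the part before this occurrence. If both ends of this part lie on one thread, replace it by that thread. Otherwise, keep it up to and including its first change of thread, and follow the other thread from there. Treat the part after $t$ in the same way.

The new path consists of at most three designated transitions, one of them $t$, and at most four thread segments, which may be empty. Fix the designated transitions and their positions. They yield a $D$-path of this form from $p$ to $q$ iff the following conditions hold.

- Each designated transition belongs to $D$. This gives at most three affine equations in $\xi(D)$.
- The two ends of each segment lie on one thread. For a segment from state $p'$ at position $i$ to state $q'$ at position $j$, this is the affine equation $p'+q'=x_{a_{i+1}}+\dots+x_{a_j}$.

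Let $Z(p,z,q,t)\subseteq\mathbb F_2^{5s}$ be the union of the solution sets of these systems, over all choices of designated transitions and positions. This set does not depend on $D$. For every $D$ with no cut in $z$, we have
$$t\in U_D(p,z,q)\iff\xi(D)\in Z(p,z,q,t).$$
The profile of $z$ is therefore determined by its set of letters and the $16s$ sets $Z(p,z,q,t)$. By Lemma 7, there are at most $2^s\cdot2^{16s\cdot O(s^8)}$ possibilities. ∎

### 4.2 The Deterministic Construction

We define a deterministic transition system $\mathcal U$ that depends only on $\Sigma$. For a letter $b$ occurring in a finite word $u$, write $u=u_b\,b\,z_b$, where $z_b$ contains no $b$. Let $\sigma(u)$ map each such $b$ to the profile of $z_b$. The state of $\mathcal U$ after reading $u$ consists of

- the parity of the number of occurrences of each letter in $u$,
- the map $\sigma(u)$, and
- the map $\sigma(u_b)$ for each letter $b$ occurring in $u$.

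This information can be updated on reading a letter $a$. The map $\sigma(ua)$ sends $a$ to the profile of the empty word and every other letter $b$ of $u$ to the profile of $z_ba$. Furthermore, $(ua)_a=u$, and $(ua)_b=u_b$ for $b\ne a$.

A state contains at most $s(s+1)$ profiles, so $\mathcal U$ has $2^{O(s^{11})}$ states by Lemma 8. Each profile is a table of size $2^{O(s)}$, so exploring the reachable states constructs $\mathcal U$ in time $2^{O(s^{11})}$.

For non-empty $D$, let $L_D$ be the set of words with a $D$-tail that takes every transition of $D$ infinitely often.

**Lemma 9.** *Each language $L_D$ is recognized by $\mathcal U$ with a generalized Rabin condition that has $O(s)$ atoms.*

*Proof.* We distinguish two cases.

*Case 1: some letter occurring in $D$ is a cut.* Factor the input at its cuts as $w=z\,b_0z_0b_1z_1\cdots$. Call $z_jb_{j+1}z_{j+1}$ the $j$-th *window*, provided that $b_{j+2}$ exists. Let $V_j$ be the set of transitions on $D$-paths over this window from $B_{b_j}$ to $A_{b_{j+2}}$. This set is determined by $b_j,b_{j+1},b_{j+2}$ and the profiles of $z_j$ and $z_{j+1}$.

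The transition of $\mathcal U$ that reads $b_{j+2}$ determines all of these data. Indeed, let $u$ be the prefix read before it. Then $b_{j+1}$ is the unique cut $b$ whose profile $\sigma(u)(b)$ lists no cut among its letters, and this profile is that of $z_{j+1}$. The same rule applied to $\sigma(u_{b_{j+1}})$ yields $b_j$ and the profile of $z_j$.

The following condition is therefore a single generalized Rabin pair on $\mathcal U$:
$$\text{only finitely many }V_j\text{ are empty, and every }t\in D\text{ lies in infinitely many }V_j.\tag{2}$$

If $w\in L_D$, then $w$ has infinitely many cuts. A witnessing tail crosses every late window from $B_{b_j}$ to $A_{b_{j+2}}$, and each of its late transitions lies in some window. Thus (2) holds.

Conversely, assume (2). As $D\neq\emptyset$, there are infinitely many windows. For all large $j$, the set $V_j$ is non-empty, so there is a $D$-path over $z_j$ from $B_{b_j}$ to $A_{b_{j+1}}$.

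Choose infinitely many late windows whose indices differ by at least two. Choose a path through each, as in the definition of $V_j$. By (2), we can make these choices so that every $t\in D$ is used infinitely often. Over each remaining late $z_j$, choose any $D$-path from $B_{b_j}$ to $A_{b_{j+1}}$.

At a cut $b$ between two consecutive pieces, the left piece ends in $A_b$ and the right one starts in $B_b$. Since $D_b=A_b\times B_b$, the pieces join into a $D$-tail. Hence $w\in L_D$.

*Case 2: no letter occurring in $D$ is a cut.* The cuts are now exactly the letters absent from $D$. The parities stored by $\mathcal U$ tell which state lies on which thread. We say that a transition of $\mathcal U$ on a letter $a$ *offers* $(t,\tau,\tau')$ if $t\in D$ reads $a$ and leads, at this position, from thread $\tau$ to thread $\tau'$.

We claim that $w\in L_D$ iff $w$ has finitely many cuts and one of the following holds:

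- (a) for some $\tau$, the triple $(t,\tau,\tau)$ is offered infinitely often for every $t\in D$;
- (b) changes of thread in both directions are offered infinitely often, and every letter of $D$ occurs infinitely often.

A witnessing tail that eventually stays on one thread gives (a). Any other witnessing tail gives (b). Conversely, both threads are $D$-tails after the last cut. Under (a), thread $\tau$ is a witness. Under (b), every finite $D$-path after the last cut can be extended to either state at any sufficiently late position. It can therefore be extended to take any given transition of $D$. Doing so for all transitions in turn, forever, gives a witness.

The claimed condition is a disjunction of three generalized Rabin pairs, each with $O(s)$ atoms. ∎

**Theorem 10.** *Every two-state TELA $\mathcal A$ over $s$ letters has an equivalent complete deterministic generalized Rabin automaton with $2^{O(s^{11})}$ states and $2^{O(s)}$ acceptance atoms. It can be constructed in time exponential in the size of $\mathcal A$. Negating its condition gives a TELA of size $2^{O(s^{11})}$ for $\Sigma^\omega\setminus\mathcal L(\mathcal A)$.*

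*Proof.* It remains to ensure that tails start in reachable states. Given $w$, let $\hat w$ be the word over $2^Q\times\Sigma$ in which each letter is paired with the set of states reachable just before it. The subset automaton computes this annotation with four states. Let
$$\hat\delta=\{(p,(S,a),q)\mid(p,a,q)\in\delta,\ p\in S\},$$
with colours inherited from $\delta$.

Every run on $w$ gives a $\hat\delta$-tail on $\hat w$. Conversely, every such tail starts in a reachable state and so extends backwards to a run. Hence $w\in\mathcal L(\mathcal A)$ iff $\hat w\in L_D$ for some non-empty $D\subseteq\hat\delta$ whose set of colours satisfies $\mathsf{Acc}$.

Compose the subset automaton with the system $\mathcal U$ for the $4s$ annotated letters. Take the disjunction of the conditions of Lemma 9 over all these $D$, of which there are $2^{O(s)}$. ∎

We have not tried to optimize the exponent $11$. Remark 14 shows that an exponential dependence on $s$ is necessary.

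### 4.3 Generalized Büchi Complements

The complements in [10] are GBAs. We show that this choice of output alone forces a double exponential for two states.

Let $m\ge2$ and $h=\lfloor m/2\rfloor$. Suppose that each letter carries at most one *tag* from $\{\mathsf{ask},\mathsf{ans}_0,\mathsf{ans}_1\}\cup[m]$. A *query* is a finite word whose first letter is tagged $\mathsf{ask}$, whose last letter is tagged $\mathsf{ans}_b$, and whose other tags list the elements of an $h$-element set $Y\subseteq[m]$. We call $Y$ its *key* and $b$ its *answer*.

In a saturated two-state TELA, let $D$ contain

- $0\to0$ on all letters,
- $0\to1$ on letters tagged $\mathsf{ask}$,
- $1\to0$ on letters tagged $\mathsf{ans}_b$, which form the set $F_b$, for $b\in\{0,1\}$,
- $1\to1$ on all letters without an answer tag.

The only labelled transitions are the loops $1\to1$ on letters with a tag $j\in[m]$, which carry the label $j$. Put
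$$\mathsf{Clash}=\mathsf{Fin}(\delta\setminus D)\land\mathsf{Inf}(F_0)\land\mathsf{Inf}(F_1)\land\mathsf{AtMost}_h .$$

**Lemma 11.** *Let $w$ have a suffix that is a concatenation of queries and untagged letters. Some run on $w$ satisfies $\mathsf{Clash}$ iff some key receives each of the two answers infinitely often.*

*Proof.* A $D$-tail satisfying $\mathsf{Clash}$ returns to state $0$ infinitely often. Each late excursion from $0$ reads one whole query, sees exactly the labels of its key, and ends in $F_b$ for its answer $b$. By $\mathsf{AtMost}_h$, all late excursions have the same key, so this key receives both answers infinitely often.

Conversely, given such a key, take the tail that makes excursions exactly on the queries with this key. ∎

**Theorem 12.** *For every $k\ge5$, there is a two-state TELA with $k$ letters, $k$ colours, and size $k^{O(1)}$ such that every GBA for its complement has at least $2^{W(k-3)}$ states.*

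*Proof.* Let $m=k-3$, use the tags themselves as letters, and take $\mathsf{Clash}$ as the acceptance condition. We follow Yan's conflict-set argument [18].

For each map $\alpha$ from keys to $\{0,1\}$, let $v_\alpha$ consist of one query for each key $Y$, with answer $\alpha(Y)$. By Lemma 11, $v_\alpha^\omega$ is rejected. A GBA $\mathcal B$ for the complement therefore has a state $q_\alpha$ that is reachable by a power of $v_\alpha$ and lies on a cycle that reads a positive power of $v_\alpha$ and satisfies all $\mathsf{Inf}$ atoms of $\mathcal B$.

Suppose $q_\alpha=q_{\alpha'}$ for $\alpha\ne\alpha'$. Alternating between the two cycles gives a word accepted by $\mathcal B$ in which some key receives both answers infinitely often. By Lemma 11, this word is not in the complement. Hence the $2^{W(m)}$ states $q_\alpha$ are distinct. ∎

By Theorem 10, the same automata have deterministic TELA complements of size $2^{O(k^{11})}$.

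## 5 Universality of TELAs with Few States

We now show that the difference between two and three states also affects algorithms that never build a complement. The alphabet, the colouring, and the acceptance formula are all part of the input.

For one state, universality is coNP-complete, essentially by the argument of Emerson and Lei [6]. If the state is initial and has a loop on every letter, non-universality is witnessed by a non-empty set of letters whose colours falsify $\mathsf{Acc}$. With one letter per colour and one colourless letter, universality is propositional validity.

### 5.1 Two States

**Theorem 13.** *Universality of two-state TELAs is coNEXPTIME-complete.*

*Proof.* To decide non-universality, construct the complement from Theorem 10. Then guess a non-empty, reachable, strongly connected set of its transitions whose colours satisfy its acceptance condition. This takes nondeterministic exponential time.

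For hardness, we reduce the NEXPTIME-complete problem Succinct 3SAT [13, Ch. 20] to non-universality. An instance is a Boolean circuit that maps the binary index of a clause to its three literals. Variables are named by strings in $\{0,1\}^h$, and the question is whether the described formula is satisfiable.

Consider a one-tape machine that runs through all clauses in polynomial space. For each literal, it spells the name of the variable bit by bit and then guesses its value. It rejects if the three guesses falsify the clause, and it accepts after the last clause. The formula is satisfiable iff some accepting computation is *consistent*, that is, always gives equal values to equal names.

*The alphabet.* Encode configurations by polynomially many Boolean *registers*: one for each pair of a tape position and a symbol, and one for each pair of a control state and a head position. The steps of the machine are then described by polynomially many *commands*, one for each instruction and head position. A command has a *guard*, which prescribes the values of some registers, and it assigns constants to some registers.

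Add a command $\mathsf{restart}$ that assigns all registers their initial values. Its guard requires the accepting state, which we may assume is entered with the head on the first tape position. The commands are our letters.

Let $m=2h$. Tag the commands that begin a name with $\mathsf{ask}$ and those that guess the value $b$ with $\mathsf{ans}_b$. Tag a command that spells $y\in\{0,1\}$ as the $i$-th bit of a name with $2i-y$; the machine keeps $i$ in its control state. Distinct names thus give distinct keys of size $h$.

*The automaton.* We use the saturated two-state TELA. For each register $x$, define a set $D_x$ with one transition $(p,a,q)$ for every command $a$ and every $p\in\{0,1\}$. Here $q$ is the value that $a$ assigns to $x$, or $q=p$ if $a$ does not assign $x$. This transition belongs to $F_x$ if the guard of $a$ requires $x\ne p$. Let $R$ be the set of transitions on $\mathsf{restart}$. The acceptance condition is $\varphi\lor\mathsf{Clash}$, where
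$$\varphi=\mathsf{Fin}(R)\lor\bigvee_x\big(\mathsf{Fin}(\delta\setminus D_x)\land\mathsf{Inf}(F_x)\big).$$

*Correctness.* Consider a word with infinitely many restarts. It has $D_x$-tails, and after the first restart that such a tail reads, its state is the value last assigned to $x$. The pair for $x$ is therefore satisfied by some run iff guards on $x$ are violated infinitely often. Consequently, no run on a word satisfies $\varphi$ iff the word ends in an infinite sequence of accepting computations separated by restarts. Lemma 11 applies to all such words.

If the formula is satisfiable, repeating one consistent accepting computation gives a rejected word. Conversely, in a rejected word, each of the finitely many keys eventually receives at most one answer. Every sufficiently late computation is then consistent and accepting, so the formula is satisfiable. ∎

**Remark 14.** Since $\mathsf{Fin}(R)$ is equivalent to $\mathsf{Fin}(R)\land\mathsf{Inf}(\delta)$, the formula $\varphi$ is a Rabin condition. Using $\varphi$ alone, for an arbitrary polynomial-space machine, shows that universality of two-state Rabin automata is PSPACE-hard.

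We can also apply $\varphi$ to a binary counter with $s-1$ registers. It has one increment command for each position of the lowest zero, and a restart whose guard requires all ones. In rejected words, restarts are eventually $2^{s-1}$ letters apart. The cycle argument in Theorem 4 shows that every TELA for the complement has at least $2^{s-1}$ states.

### 5.2 Three States

**Theorem 15.** *Universality of three-state TELAs is EXPSPACE-complete. Moreover, no deterministic algorithm decides it in space $o(2^k/\sqrt k)$ plus a polynomial in the size of the automaton.*

*Proof.* Universality is in EXPSPACE for all TELAs [7, 14].

For hardness, fix a deterministic one-tape Turing machine $M$. Let $z$ be an input, and let $m\ge|z|$ be such that $M$ uses at most $N=W(m)$ tape cells on $z$. Let $\Lambda$ consist of the tape symbols, the pairs of a state and a tape symbol, and a new symbol $0$.

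There is a transducer $\mathcal T$ with $O(|z|+1)$ states that maps $0^N$ to the initial configuration on $z$, each non-halting configuration to its successor, and each accepting configuration to $0^N$. A recurrent sequence exists iff $M$ accepts $z$. The graph $G$ has $O(m^3)$ nodes, so Theorem 3 applies when $m$ is large enough. Thus $\mathcal A_{\mathcal T,m}$ is non-universal iff $M$ accepts $z$.

For an exponential-space machine, $m$ can be chosen polynomial in $|z|$. As EXPSPACE is closed under complement, this proves hardness.

For the second claim, the space hierarchy theorem gives a language that is decidable in space $O(W(|z|))$ but not in space $o(W(|z|))$. By tape compression, some machine for it uses at most $W(|z|)$ cells on all long inputs. Taking $m=|z|$, the reduction produces an automaton of polynomial size with $k=|z|+O(1)$ colours. An algorithm with the stated space bound would then decide the language in space $o(W(|z|))$, a contradiction. ∎

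## 6 Related Work

Lower bounds for complementation have been developed through full automata for Büchi and generalized Büchi conditions [18], for Rabin conditions [5], and for Streett conditions [4]. These bounds concern the whole complement and are singly exponential in the size of the automaton.

The closest earlier results are those of Safra and Vardi [14], whose doubly exponential lower bound already allows Emerson-Lei automata as the output. Theorems 4 and 15 strengthen their results in three ways: the number of states is fixed at the least possible value, the lower bound covers every non-empty part of the complement, and its dependence on the number of colours is optimal for counterexamples. Filiot, Joseph, Pérez, and Sunny [7] carry the EXPSPACE-completeness result over to inclusion of automata with symbolic alphabets. Alexaj et al. [1] obtain singly exponential complements for Emerson-Lei elevator automata. Their restriction concerns the behaviour of strongly connected components, and two-state TELAs need not satisfy it.

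Several of our ingredients are known. Describing the invalid encodings of a computation goes back to Meyer and Stockmeyer [12]. Encodings with binary addresses are standard, and Winter and Zimmermann [17] use them with weak Emerson-Lei conditions. Our contribution in Section 3 is to perform all comparisons with three states and one shared set of labels. The commands of Section 5.1 are propositional STRIPS operators [3]. The system $\mathcal U$ refines a latest appearance record [8], and the choice of a basis in Lemma 7 is the sparsification argument used by Jansen and Pieterse [11].

A boundary between two and three points also occurs in semigroup theory. Bulatov, Kozik, Mayr, and Steindl [2] showed that subpower membership is in P for transformations of two points and PSPACE-complete for transformations of three. Their algorithm splits a product at the last constant map and uses linear algebra for the remaining permutations. Our cuts are a relational analogue of constant maps. Between cuts, however, a nondeterministic run can still change threads, which is why the count in Lemma 8 is needed.
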